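# Convergence of Approximate Sensitivities for Optimization Problems in Hilbert Spaces with Bilateral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Derivatives of solutions and multipliers of discretized or penalized optimization problems are studied along a curve of parameters. Under uniform surjectivity and coercivity conditions, they converge in mean square for every consistent approximation if and only if a curvature term vanishes. Polyhedricity of the constraint is sufficient. For quadratic problems with pointwise bilateral constraints and a maximum principle, the exact derivative has finite quadratic variation along every line of loads with square integrable direction. On a segment of such a line, the root mean square error of the derivative is bounded by a constant times the cube root of the maximal error of the solution. This exponent is optimal. Neither strict complementarity nor regularity of the active set is assumed.

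**Key words:** sensitivity analysis, polyhedricity, obstacle problem, error estimates, parameter estimation

**AMS Subject Classifications:** 49K40, 49J40, 65K15, 90C31

## 1 Introduction

This paper concerns the numerical approximation of sensitivities for problems of the form

$$\min f(x,p)\quad\text{subject to}\quad e(x,p)=0,\quad g(x,p)\le 0,\quad z_1\le b(x,p)\le z_2, \tag{$\mathcal P_p$}$$

where $x$ varies in a Hilbert space, $p$ is a parameter and $g$ has finitely many components. Colonius and Kunisch [10], building on [16], proved that the solution and its multipliers are directionally differentiable in $p$. They assumed surjectivity of the linearized constraints, a coercivity condition, and polyhedricity of the bilateral constraint. One of their motives was computational, for example the choice of regularization parameters [17].

What one computes, however, is the derivative of a discretized or penalized problem, and convergence of the solutions does not in general imply convergence of their derivatives. The derivative solves a problem that depends on the active set, and the computed active sets need not converge. For obstacle problems even their convergence in measure would not suffice, since the derivative is affected by sets of measure zero and positive capacity.

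We avoid any analysis of active sets by letting the parameter move along a curve $p=p(t)$. There are three main results.

1. Let $w$ be the value of the inequality constraints and $\eta$ their multiplier. The approximate derivatives converge in $L^2(dt)$ for every consistent and stable approximation if and only if $\kappa=\langle\dot\eta,\dot w\rangle$ vanishes almost everywhere. This holds for polyhedric constraints. Otherwise every such approximation by polyhedra fails, and its squared error, measured by the Hessian of the Lagrangian, tends to $\int\kappa\,dt$ (Theorem 2.1).

2. For quadratic problems with pointwise bounds and a maximum principle, such as the bilateral obstacle problem, let the load move along a line with square integrable direction. Then the derivative of the solution has finite quadratic variation in the energy norm. The bound is explicit and independent of the obstacles (Theorem 2.2).

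3. In the same setting, replace the constraint by any proper lower semicontinuous convex functional. On a segment of the line, a uniform solution error $\varepsilon$ in the energy norm gives a root mean square derivative error $O(\varepsilon^{1/3})$. For Dirichlet forms and integrable directions, an error $\varepsilon$ in the maximum norm gives $O(\varepsilon^{1/4})$. Both exponents are optimal (Theorem 2.3 and Section 3.1).

These convergence statements hold in the mean over $t$. For general approximations, convergence at individual parameter values is false. Rates are obtained only in the setting of the second result.

The existence of directional derivatives is well understood; see [5, 7, 14, 19, 26] and, for parabolic bilateral constraints, [4]. Less is known about their approximation. Griesse and Weiser [13] treat interior point methods for control constraints and obtain error bounds from a quantitative complementarity condition. For the unilateral obstacle problem, weak limits of derivatives at nearby loads, or of penalized derivatives, are described by capacitary measures in [1, 20]. The error bounds in [15] require enclosures of the contact set. Second order expansions in a parameter are known when the free boundary is regular [24]. Newton differentiability is derived from pointwise convexity in [8] and extended to bilateral problems in [9]. We know of no earlier convergence rate for derivatives of obstacle problems that is free of assumptions on the contact set.

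Several ideas are borrowed. The stability lemma follows Robinson [21] and Dontchev and Hager [11]. The use of an orthogonality relation to pass from weak to strong convergence is familiar from the play and stop operators [18]; see also [25]. The proof of Theorem 2.2 was suggested by the fact that truncation preserves bounded variation of the derivative of a scalar function [22].

Section 2 contains the general theory. Section 3 treats an obstacle problem, a parameter estimation problem, and bounds in $H^2$, where convergence can fail.

## 2 General Theory

Let $X,Y,Z$ be real separable Hilbert spaces, $D\subset Z$ a nonempty closed convex set, and $I$ a compact interval. For $t\in I$ consider

$$\min f(x,t)\quad\text{subject to}\quad e(x,t)=0,\quad b(x,t)\in D, \tag{$\mathcal P_t$}$$

where $e$ and $b$ take values in $Y$ and $Z$. Problem $(\mathcal P_p)$ along a curve has this form: append $g$ to $b$ and take $D=\mathbb R^m_-\times[z_1,z_2]$. A prime denotes differentiation in $x$, and a dot denotes differentiation in $t$.

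Write $P_D$ for the metric projection, $\Psi_D$ for the indicator function, and $\mathcal R(w)=\bigcup_{s>0}s(D-w)$.

**Definition:** The set $D$ is *polyhedric* if for all $w\in D$ and $\eta\in\partial\Psi_D(w)$,

$$\overline{\mathcal R(w)\cap\eta^\perp}=\overline{\mathcal R(w)}\cap\eta^\perp=:\mathcal K .$$

Polyhedra are polyhedric. The theorem of Haraux and Mignot [14, 19] states that for polyhedric $D$ and all $z\in Z$,

$$\lim_{s\to0^+}s^{-1}\big(P_D(w+\eta+sz)-w\big)=P_{\mathcal K}z. \tag{2.1}$$

Since $\mathcal K$ is a closed convex cone, $\langle P_{\mathcal K}z,z-P_{\mathcal K}z\rangle=0$.

An *approximation* consists of closed subspaces $\Xi_n=X_n\times Y_n\times Z_n$ of $\Xi=X\times Y\times Z$ and proper lower semicontinuous convex functions $j_n$ on $Z_n$. With $\Pi_n$ the orthogonal projection onto $\Xi_n$ or onto any of its factors, the approximate problem is

$$\min\ f(x,t)+j_n(\Pi_nb(x,t))\quad\text{subject to}\quad x\in X_n,\quad \Pi_ne(x,t)=0 .$$

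Thus $j_n$ may be the indicator function of a discrete constraint set, a penalty, or a barrier. The exact problem is the case $n=\infty$, with $\Xi_\infty=\Xi$ and $j_\infty=\Psi_D$.

For $\xi=(x,\lambda,\eta)$ put $\mathcal L=f+\langle\lambda,e\rangle+\langle\eta,b\rangle$ and

$$F(\xi,t)=(\mathcal L',-e,-b),\qquad M_n(\xi)=\{0\}\times\{0\}\times(\partial j_n)^{-1}(\eta).$$

The optimality system is

$$0\in\Pi_nF(\xi,t)+M_n(\xi),\qquad \xi\in\Xi_n. \tag{2.2}$$

Two hypotheses concern the exact problem.

**(H1)** The maps $e,b,f',e',b'$ are continuously differentiable in $(x,t)$, and for $n=\infty$ system (2.2) has a continuous solution $\xi=(x,\lambda,\eta):I\to\Xi$.

Along this solution let $A(t)=\mathcal L''$, $E(t)=e'$ and $B(t)=b'$.

**(H2)** For each $t$, the map $(E(t),B(t)):X\to Y\times Z$ is surjective and $A(t)$ is coercive on $\ker E(t)$.

An approximation is called *admissible* if it has the following two properties.

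**(H3)** (consistency) $\Pi_n\to\mathrm{id}$ strongly, and $(\mathrm{id}+\partial j_n)^{-1}\Pi_nz\to P_Dz$ for every $z\in Z$.

**(H4)** (stability) There are $\nu,\rho>0$ such that for all $n$, $t$ and $(v,\lambda,\eta)\in\Xi_n$,

$$\langle Av,v\rangle+\rho\|\Pi_nEv\|^2\ge\nu\|v\|^2,\qquad \|\Pi_n(E^*\lambda+B^*\eta)\|\ge\nu\|(\lambda,\eta)\|.$$

The second part of (H3) holds if $j_n$, extended by $+\infty$, converges to $\Psi_D$ in the sense of Mosco [2]. Hypothesis (H2) gives the inequalities of (H4) for $n=\infty$. Indeed, surjectivity gives the second one and shows that $\|Ev\|$ controls the component of $v$ orthogonal to $\ker E$, which gives the first. The constants are uniform because $I$ is compact. In particular (H4) is automatic when $\Xi_n=\Xi$.

**Lemma 2.1** *Assume (H1)–(H4). There is $R>0$ such that for all large $n$ and all $t\in I$, system (2.2) has exactly one solution $\xi_n(t)=(x_n,\lambda_n,\eta_n)(t)$ within distance $R$ of $\xi(t)$. The functions $\xi_n$ and $\xi$ have a common Lipschitz constant, and $\xi_n\to\xi$ uniformly.*

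Both lemmas of this section are proved after the theorems. Put $w=b(x,t)$ and $w_n=\Pi_nb(x_n,t)$, and define almost everywhere

$$\kappa=\langle\dot\eta,\dot w\rangle,\qquad\kappa_n=\langle\dot\eta_n,\dot w_n\rangle .$$

These functions are nonnegative, since subdifferentials are monotone.

**Theorem 2.1** *Assume (H1) and (H2). For every admissible approximation,*

$$\lim_{n\to\infty}\int_I\Big(\langle A(\dot x_n-\dot x),\dot x_n-\dot x\rangle+\kappa_n\Big)dt=\int_I\kappa\,dt. \tag{2.3}$$

*Here $\kappa_n=0$ if $j_n$ is the indicator function of a polyhedric set. The following statements are equivalent.*

*(a) $\kappa=0$ almost everywhere.*

*(b) For every admissible approximation, $\dot\xi_n\to\dot\xi$ strongly in $L^s(I;\Xi)$ for all $1\le s<\infty$.*

*(c) For some admissible approximation by indicator functions of polyhedric sets, $\dot x_n\to\dot x$ in measure.*

*They hold if $D$ is polyhedric or a finite product of polyhedric sets.*

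**Remark 2.1:** After inactive components of $g$ are deleted, (H2) amounts to the surjectivity and coercivity hypotheses of [10, Theorem 2.4]. Convergence in (b) may fail at every single $t$. To see this take $X=Z=D=\mathbb R$, $f=\frac12(x-t)^2$, $b=x$ and $j_n(w)=\delta_n|w-t_n|$ with $\delta_n\to0$. Then $\dot x=1$, while $\dot x_n=0$ for $|t-t_n|<\delta_n$. These intervals can cover each point infinitely often.

We turn to rates. Let $(S,\mu)$ be a $\sigma$-finite measure space, and write $v=v^+-v^-$. The first of the following hypotheses expresses a maximum principle.

**(H5)** $X$ is continuously embedded in $L^2(\mu)$. If $v\in X$, then $v^+\in X$ and $\langle v^+,v^-\rangle\le0$.

**(H6)** If $0\le v\in X$, then $\min(v,1)\in X$ and $\langle v,\min(v,1)\rangle\ge0$.

Both hold when the inner product is a coercive symmetric Dirichlet form. This includes second order elliptic operators with measurable coefficients and fractional Laplacians of order less than two on bounded domains.

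Let $z_1,z_2:S\to[-\infty,\infty]$ be measurable and suppose that

$$D=\{v\in X: z_1\le v\le z_2\ \text{a.e.}\}\neq\emptyset .$$

Define $G:L^2(\mu)\to X$ by $\langle Gq,v\rangle=\int qv\,d\mu$. Fix $y\in X$ and $q\in L^2(\mu)$, and put

$$x(t)=P_D(y+tGq),\qquad N=\big\|G|q|\big\|=\Big(\int|q|\,G|q|\,d\mu\Big)^{1/2}.$$

The next lemma is known [19, 26]; a short proof is included.

**Lemma 2.2** *Under (H5), this set $D$ is polyhedric.*

By (2.1), the right derivative $\dot x(t)$ exists for every $t$, and

$$\langle\dot x(t),Gq-\dot x(t)\rangle=0. \tag{2.4}$$

**Theorem 2.2** *Assume (H5). For all real $t_0<t_1<\dots<t_m$,*

$$\sum_{i=1}^m\|\dot x(t_i)-\dot x(t_{i-1})\|^2\le4N^2. \tag{2.5}$$

*If also (H6) holds and $q\in L^1(\mu)$, then for all $t$ and all bounded $v\in X$,*

$$|\langle Gq-\dot x(t),v\rangle|\le\|q\|_{L^1}\|v\|_{L^\infty}. \tag{2.6}$$

By (2.5), $\dot x$ has one-sided limits everywhere. Hence $x$ is differentiable outside a countable set.

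**Theorem 2.3** *Assume (H5). Let $j$ be any proper lower semicontinuous convex function on $X$, and let $\tilde x(t)$ minimize $\frac12\|v-y-tGq\|^2+j(v)$. For $T>0$ put $r=\tilde x-x$ and*

$$\varepsilon_1=\sup_{[0,T]}\|r(t)\|,\qquad\varepsilon_\infty=\sup_{[0,T]}\|r(t)\|_{L^\infty}.$$

*Then*

$$\int_0^T\|\dot r\|^2dt\le28\,N^{4/3}\,T^{1/3}\,\varepsilon_1^{2/3}. \tag{2.7}$$

*If also (H6) holds, $q\in L^1(\mu)$ and $\varepsilon_\infty<\infty$, then*

$$\int_0^T\|\dot r\|^2dt\le40\,N\big(T\,\|q\|_{L^1}\,\varepsilon_\infty\big)^{1/2}. \tag{2.8}$$

**Remark 2.2:** The approximate problem need not satisfy a maximum principle. For finitely many load parameters, the estimates can be applied on coordinate lines and integrated. No estimate like (2.7) holds uniformly over all polyhedric sets. Indeed, by (2.3) the projections onto a disc and onto a nearby polygon can be arbitrarily close along a segment while their derivatives stay apart in $L^2$.

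**Proof of Theorem 2.1:** (i) We first prove (2.3). Along $\xi$, let $F_t=\partial_tF$ and

$$K=\partial_\xi F=\begin{pmatrix}A&E^*&B^*\\-E&0&0\\-B&0&0\end{pmatrix}.$$

Differentiate $\Pi_nF(\xi_n,t)=-(0,0,w_n)$. By Lemma 2.1 and (H1),

$$\Pi_n(K\dot\xi_n+F_t)=-(0,0,\dot w_n)+o(1) \tag{2.9}$$

in $L^\infty(I;\Xi)$, with no remainder for $n=\infty$. Multiplication by $\dot\xi_n\in\Xi_n$ gives

$$\langle A\dot x_n,\dot x_n\rangle+\kappa_n=-\langle F_t,\dot\xi_n\rangle+o(1).$$

Subtract the identity for $n=\infty$ and set $v_n=\dot x_n-\dot x$. Then

$$\langle Av_n,v_n\rangle+\kappa_n-\kappa=-\langle F_t,\dot\xi_n-\dot\xi\rangle-2\langle A\dot x,v_n\rangle+o(1).$$

Lemma 2.1 implies that $\dot\xi_n\to\dot\xi$ weakly in $L^2(I;\Xi)$. Integration gives (2.3).

(ii) Suppose that $D$ is polyhedric. We have $w=P_D(w+\eta)$, and $P_D$ is Lipschitz. So (2.1) gives $\dot w=P_{\mathcal K}(\dot w+\dot\eta)$ wherever the derivatives exist, and hence $\kappa=0$. For a product, apply this to each factor. The same argument gives the assertion on $\kappa_n$.

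(iii) We show that (a) implies (b). The first two components of (2.9) yield

$$\Pi_n\big(Av_n+E^*(\dot\lambda_n-\dot\lambda)+B^*(\dot\eta_n-\dot\eta)\big)=o(1),\qquad\Pi_nEv_n=o(1).$$

Apply (H4) to $\dot\xi_n-\Pi_n\dot\xi\in\Xi_n$. Since $\Pi_n\dot\xi\to\dot\xi$ in $L^2$, we obtain

$$\nu\int_I\|v_n\|^2dt\le\int_I\langle Av_n,v_n\rangle dt+o(1),\qquad\|\dot\xi_n-\dot\xi\|_{L^2}\le C\|v_n\|_{L^2}+o(1).$$

If $\kappa=0$, then (2.3) and $\kappa_n\ge0$ give convergence in $L^2$. The derivatives are uniformly bounded, so (b) follows.

(iv) Take $\Xi_n=\Xi$ and $j_n=\Psi_{D_n}$, where $D_n$ is the convex hull of the first $n$ points of a dense sequence in $D$. This approximation is admissible and $D_n$ is polyhedric, so (b) implies (c). Under (c), the left side of (2.3) is zero by bounded convergence. Since $\kappa\ge0$, this gives (a). □

**Proof of Theorem 2.2:** For $0\le V\in L^\infty(\mu)$ and $\psi\in L^2(\mu)$ define $G_V\psi\in X$ by

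$$\langle G_V\psi,v\rangle+\int V(G_V\psi)v\,d\mu=\int\psi v\,d\mu\qquad(v\in X).$$

Testing with $(G_V\psi)^-$ and using (H5) shows that $G_V$ preserves positivity. These operators are symmetric on $L^2$, uniformly bounded from $L^2$ to $X$, and satisfy

$$G_V\psi=G_{U}\big(\psi+(U-V)G_V\psi\big)\qquad(0\le U\in L^\infty). \tag{2.10}$$

Positivity and the case $U=0$ give

$$|G_Vq|\le G_V|q|\le G|q|,\qquad G\big(V|G_Vq|\big)\le G|q|. \tag{2.11}$$

(i) *A smooth penalty.* Let $\Phi\in C^3(\mathbb R)$ vanish for $s\le0$ and satisfy $\Phi''(s)=s^2/(1+s^2)$ for $s>0$. Both $\Phi''$ and $\Phi'''$ are bounded and nonnegative. We assign the value zero to $\Phi$ and its derivatives at $-\infty$. For $\epsilon>0$ put $\omega=\epsilon^{-1}(1+G|q|)^{-1}$, and let $u(t)$ minimize

$$\tfrac12\|v-y-tGq\|^2+\int\omega\,[\Phi(v-z_2)+\Phi(z_1-v)]\,d\mu .$$

The integral is finite because $D\ne\emptyset$. It is convex and continuous in $v$, and vanishes exactly on $D$. Comparison with $v=x(t)$ shows that $\|u(t)-y-tGq\|\le\|x(t)-y-tGq\|$, and that weak limit points of $u(t)$ as $\epsilon\to0$ lie in $D$. Hence $u(t)\to x(t)$ strongly.

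Fix $\epsilon$. The Euler equation is

$$u+G\big(\omega[\Phi'(u-z_2)-\Phi'(z_1-u)]\big)=y+tGq .$$

Define

$$V(t)=\omega[\Phi''(u-z_2)+\Phi''(z_1-u)],\qquad W(t)=\omega[\Phi''(u-z_2)-\Phi''(z_1-u)].$$

Subtracting two Euler equations gives $u(t')-u(t)=(t'-t)G_Uq$, where $U\ge0$ is the average of the expression for $V$ over the segment from $u(t)$ to $u(t')$. By (2.11), $|u(t')-u(t)|\le|t'-t|\,G|q|$. Since $\omega\,G|q|$ is bounded, both $U-V(t)$ and $V(t')-V(t)$ are $O(|t'-t|)$ in $L^\infty$. By (2.10),

$$\dot u=G_Vq,$$

and $\dot u$ is Lipschitz with values in $X$.

By Fubini's theorem we may choose representatives such that, at almost every point of $S$, the function $t\mapsto u(t)$ is $C^1$ with locally absolutely continuous derivative. The pointwise derivatives $\dot V$ and $\dot W$ are bounded. Differentiating $\dot u+G(V\dot u)=Gq$ gives $\ddot u=-G_V(\dot V\dot u)$ for almost every $t$. The definitions imply

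$$|W|\le V,\qquad|\dot V\dot u|\le\omega[\Phi'''(u-z_2)+\Phi'''(z_1-u)]\,\dot u^2=\dot W\dot u. \tag{2.12}$$

(ii) *An integrable majorant of $\ddot u$.* Put $\theta=G_V(\dot W\dot u)$. By (2.12), $|\ddot u|\le\theta$ and therefore $-V\theta\le W\ddot u$. Using (2.10), we find

$$\theta=G(\dot W\dot u-V\theta)\le G\Big(\frac{d}{dt}(W\dot u)\Big).$$

Integrate this inequality. At both endpoints $G|W\dot u|\le G(V|\dot u|)\le G|q|$ by (2.11). Thus

$$\int_{t_0}^{t_m}\theta\,dt\le2\,G|q|\qquad\text{a.e. on }S. \tag{2.13}$$

(iii) *Increments in the energy norm.* We claim that for $t'<t''$,

$$\|\dot u(t'')-\dot u(t')\|^2\le2\int|q|\Big(\int_{t'}^{t''}\theta\,dt\Big)d\mu. \tag{2.14}$$

Let $U$ be the pointwise maximum of $V(t)$ over $[t',t'']$, and put

$$\bar v=G_Uq,\qquad v(t)=\dot u(t)-\bar v,\qquad\psi(t)=(U-V(t))\,\dot u(t).$$

By (2.10),

$$v=G_U\psi=G_V\big((U-V)\bar v\big).$$

At almost every point of $S$ the maximum defining $U$ is attained, so $\psi$ vanishes there at some time in $[t',t'']$. Consequently

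$$|\psi(t')|+|\psi(t'')|\le\int_{t'}^{t''}|\dot\psi|\,dt\le\int_{t'}^{t''}\big(\dot W\dot u+(U-V)\theta\big)dt .$$

By (2.10), $G_U$ maps the last integrand to $\theta$. Hence

$$|v(t')|+|v(t'')|\le\int_{t'}^{t''}\theta\,dt. \tag{2.15}$$

The second formula for $v$ and the symmetry of $G_V$ give $\int qv\,d\mu=\int(U-V)\bar v\,\dot u\,d\mu$. Testing that formula with $v$ gives

$$\|v\|^2\le\int(U-V)\bar v\,v\,d\mu=\int qv\,d\mu-\int(U-V)\bar v^2d\mu\le\int|q||v|\,d\mu .$$

Since $\dot u(t'')-\dot u(t')=v(t'')-v(t')$, this and (2.15) prove (2.14).

(iv) *Passage to the limit.* Summing (2.14) and using (2.13) gives (2.5) for $\dot u$, for every partition. Average it over the translated partitions $(t_i+s)$, $0\le s\le\tau$. By Jensen's inequality, (2.5) holds for the difference quotients $\tau^{-1}(u(t_i+\tau)-u(t_i))$. Let $\epsilon\to0$ and then $\tau\to0^+$ to obtain (2.5).

Finally assume (H6) and $q\in L^1$. Test the equation of $\hat v=G_V|q|$ with $\min(l\hat v,1)$ and let $l\to\infty$. This gives

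$$\int V|\dot u|\,d\mu\le\int V\hat v\,d\mu\le\|q\|_{L^1}.$$

Since $Gq-\dot u=G(V\dot u)$, estimate (2.6) holds for $\dot u$. It passes to $\dot x$ through difference quotients as before. □

**Proof of Theorem 2.3:** We may assume $N>0$ and $r\not\equiv0$ on $[0,T]$. The function $\tilde x$ is Lipschitz, and monotonicity of $\partial j$ gives $\langle\dot{\tilde x},Gq-\dot{\tilde x}\rangle\ge0$ almost everywhere. Insert $\dot{\tilde x}=\dot x+\dot r$ and use (2.4) to get

$$\|\dot r\|^2\le\langle\dot r,\phi\rangle,\qquad\phi=Gq-2\dot x. \tag{2.16}$$

By (2.4) and positivity of $G$, we have $\|\phi(t)\|=\|Gq\|\le N$. Thus $J=\int_0^T\|\dot r\|^2dt\le N^2T$.

Let $t_i=iT/m$, and let $\phi_m=\phi(t_i)$ on $[t_i,t_{i+1})$. By (2.5),

$$\int_0^T\|\phi-\phi_m\|^2dt=\int_0^{T/m}\sum_{i=0}^{m-1}\|\phi(t_i+s)-\phi(t_i)\|^2ds\le\frac{16N^2T}{m}.$$

From (2.16) and Young's inequality,

$$J\le\frac{16N^2T}{m}+2\Sigma,\qquad\Sigma=\sum_{i=0}^{m-1}\langle r(t_{i+1})-r(t_i),\phi(t_i)\rangle. \tag{2.17}$$

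Summation by parts and (2.5) give $\Sigma\le\varepsilon_1N(2+4\sqrt{m-1})$. Put $\varrho=(NT/\varepsilon_1)^{2/3}$. If $\varrho\ge1$, then $m=\lceil\varrho\rceil$ gives $J\le28N^2T/\varrho$. If $\varrho<1$, the same bound follows from $J\le N^2T$. This is (2.7).

Under the additional assumptions, (2.6) gives $|\langle\phi(t),v\rangle|\le3\|q\|_{L^1}\|v\|_{L^\infty}$, so $\Sigma\le6m\|q\|_{L^1}\varepsilon_\infty$. Put $\varrho=N\big(T/(\|q\|_{L^1}\varepsilon_\infty)\big)^{1/2}$. If $\varrho\ge1$, then $m=\lceil\varrho\rceil\le2\varrho$ gives $J\le40N^2T/\varrho$. The case $\varrho<1$ is again immediate. This is (2.8). □

**Proof of Lemma 2.1:** We allow $n=\infty$. For $\delta\in\Xi_n$, the inclusion $\delta\in\Pi_nK(t)\zeta+M_n(\zeta)$ is the optimality system of

$$\min\ \tfrac12\langle Av,v\rangle-\langle\delta_1,v\rangle+j_n(\Pi_nBv+\delta_3)\quad\text{subject to}\quad v\in X_n,\quad\Pi_nEv+\delta_2=0 .$$

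By (H4), $(\Pi_nE,\Pi_nB)$ maps $X_n$ onto $Y_n\times Z_n$, and the objective is strongly convex on the feasible set. So a minimizer and multipliers exist.

Let $\zeta=(v,\lambda,\eta)$ and $\delta$ now denote the differences of two solutions and of their data. Monotonicity of $M_n$ gives $\langle Av,v\rangle\le\langle\delta,\zeta\rangle$. By (H4),

$$\nu\|v\|^2\le\|\delta\|\|\zeta\|+\rho\|\delta\|^2,\qquad\nu\|(\lambda,\eta)\|\le\|\delta\|+\|A\|\|v\|.$$

Thus $(\Pi_nK(t)+M_n)^{-1}$ is single-valued on $\Xi_n$, with a Lipschitz constant $\Lambda$ independent of $n$ and $t$.

By (H1) and compactness of $I$, there is $R>0$, independent of $n$ and $t$, such that

$$\mathcal T\zeta=(\Pi_nK(t)+M_n)^{-1}\Pi_n\big(K(t)\zeta-F(\zeta,t)\big)$$

has Lipschitz constant $1/2$ on $\{\zeta\in\Xi_n:\|\zeta-\xi(t)\|\le R\}$. Its fixed points are the solutions of (2.2) in this set. If $\zeta$ has a residual $\delta\in\Pi_nF(\zeta,t)+M_n(\zeta)$, then $\|\mathcal T\zeta-\zeta\|\le\Lambda\|\delta\|$.

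Put

$$\hat w_n=(\mathrm{id}+\partial j_n)^{-1}\Pi_n(w+\eta),\qquad\hat\xi_n=\big(\Pi_nx,\ \Pi_n\lambda,\ \Pi_n(w+\eta)-\hat w_n\big).$$

Pointwise convergence of nonexpansive maps is uniform on compact sets. Hence (H3) gives $\hat w_n\to w$ and $\hat\xi_n\to\xi$ uniformly on $I$. The residuals $\hat\delta_n=\Pi_nF(\hat\xi_n,t)+(0,0,\hat w_n)$ tend to zero uniformly. For large $n$, the contraction principle gives a fixed point $\xi_n(t)$ within distance $2\Lambda\|\hat\delta_n(t)\|$ of $\hat\xi_n(t)$. This proves existence, uniqueness and uniform convergence.

For $|t'-t|$ small, independently of large $n$, the point $\xi_n(t')$ lies within distance $R$ of $\xi(t)$. At the parameter $t$ it has a residual of norm at most $C|t'-t|$. Therefore $\|\xi_n(t')-\xi_n(t)\|\le2\Lambda C|t'-t|$. □

**Proof of Lemma 2.2:** By (H5), $\|v^+\|\le\|v\|$. Lattice operations therefore preserve boundedness in $X$ as well as convergence in $L^2$, and a sequence with both properties converges weakly in $X$.

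Let $w\in D$, $\eta\in\partial\Psi_D(w)$ and $\mathcal R=\mathcal R(w)$. If $v\in\mathcal R$, then every element of $X$ between $-v^-$ and $v^+$ lies in $\mathcal R$. Also $\langle\eta,\cdot\rangle\le0$ on the weakly closed cone $\overline{\mathcal R}$.

Take $v\in\overline{\mathcal R}\cap\eta^\perp$ and $v_n\in\mathcal R$ with $v_n\to v$. Both $v^+$ and $-v^-$ lie in $\overline{\mathcal R}$, so both are orthogonal to $\eta$. The element $a_n=\min(v_n^+,v^+)$ lies in $\mathcal R$. Moreover $v^+-a_n$ is the weak limit of $(v_l^+-v_n^+)^+\in\mathcal R$ as $l\to\infty$. It follows that $\langle\eta,a_n\rangle=0$. Since $a_n\to v^+$ weakly, $v^+\in\overline{\mathcal R\cap\eta^\perp}$. The same holds for $-v^-$, and hence for $v$. The reverse inclusion is clear. □

## 3 Applications

### 3.1 A bilateral obstacle problem

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $a\in L^\infty(\Omega)$ have a positive lower bound. Consider

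$$\min\ \tfrac12\int_\Omega a|\nabla u|^2-\langle k_t,u\rangle_{H^{-1},H^1_0}\quad\text{over}\quad D=\{u\in H_0^1:z_1\le u\le z_2\}\ne\emptyset. \tag{3.1}$$

Suppose that $a\in L^\infty$ and $k_t\in H^{-1}$ are continuously differentiable in $t$. With $X_n=Z_n=H_0^1$ and $b(u,t)=u$, Theorem 2.1 and Lemma 2.2 give mean square convergence of the derivatives for every Mosco convergent approximation of the constraint.

For rates, fix $a$, use the inner product $\int a\nabla u\cdot\nabla v$, and let $k_t=k+tq$ with $q\in L^2$ and $0\le t\le T$. Then (H5) and (H6) hold. Write $Lv=-\operatorname{div}(a\nabla v)$, and let $\mathcal E$ be the norm in $L^2(0,T;H_0^1)$ of the error of the derivative.

**Corollary 3.1** *Let $z_1\le z_2$ belong to $H^1(\Omega)$, with $z_1^+,z_2^-\in H_0^1$.*

*(a) If $k,q,Lz_1,Lz_2\in L^\infty$, then the penalty $\frac1{2\epsilon}\int\big(|(u-z_2)^+|^2+|(z_1-u)^+|^2\big)$ gives $\mathcal E\le C\epsilon^{1/4}$.*

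*(b) Let $a=1$, let $\Omega\subset\mathbb R^2$ be a convex polygon, and let $k,q\in L^2$ and $z_1,z_2\in H^2$. Then linear finite elements with nodal constraints on shape regular meshes of size $h$ give $\mathcal E\le Ch^{1/3}$.*

*(c) In (b), suppose also that the meshes are quasi-uniform with no obtuse angles, and that $u(t),z_1,z_2$ are bounded in $C^{1,\gamma}(\bar\Omega)$, where $0<\gamma\le1$. Then $\mathcal E\le C(h^{1+\gamma}|\log h|)^{1/4}$ for $h\le\frac12$. If $\Omega$ is a rectangle, $k,q\in L^\infty$ and $z_1,z_2\in C^{1,1}(\bar\Omega)$, then every $\gamma<1$ is allowed.*

**Proof:** By Theorem 2.3 it suffices to estimate the errors of the solutions. The arguments are classical [3, 12], and we give their bilateral versions.

(a) Let $M=\max_{i,t}\|k_t-Lz_i\|_{L^\infty}$. Testing the penalized equation with $(u_\epsilon-z_2-M\epsilon)^+$ gives $u_\epsilon\le z_2+M\epsilon$. Likewise $u_\epsilon\ge z_1-M\epsilon$.

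Put $\psi=(u_\epsilon-u-M\epsilon)^+$. Since $u+\psi\in D$, we have $\langle u,\psi\rangle\ge\int k_t\psi$. Since $u_\epsilon>z_1$ where $\psi>0$, we have $\langle u_\epsilon,\psi\rangle\le\int k_t\psi$. Thus $\psi=0$. The opposite bound is symmetric, so $\varepsilon_\infty\le M\epsilon$ and (2.8) applies. In the limit $\epsilon\to0$ we also obtain $|Lu-k_t|\le M$.

(b) Testing the penalized equation with $(u_\epsilon-z_2)^+$ and $(z_1-u_\epsilon)^+$ bounds its penalty term in $L^2$. Hence $\chi=Lu-k_t$ is bounded in $L^2$ and $u$ is bounded in $H^2$, uniformly in $t$.

Let $\bar u_h=\min(\max(u_h,z_1),z_2)\in D$. For every discrete admissible $v$, the two variational inequalities give

$$\|u-u_h\|^2\le\|u-v\|^2+2\int\chi\,(v-u)+2\int\chi\,(\bar u_h-u_h). \tag{3.2}$$

With $I_h$ the nodal interpolant, $I_hz_1\le u_h\le I_hz_2$, so $\|\bar u_h-u_h\|_{L^2}\le Ch^2$. The choice $v=I_hu$ gives $\varepsilon_1\le Ch$, and (2.7) applies.

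(c) On quasi-uniform meshes of a plane polygon, the Ritz projection satisfies $\|u-R_hu\|_{L^\infty}\le C|\log h|\,\|u-I_hu\|_{L^\infty}$ [23]. Also $\nabla(u-z_i)=0$ at interior points where $u=z_i$. We can therefore choose $\delta=Ch^{1+\gamma}|\log h|$ so that $|u-R_hu|\le\delta/2$ everywhere, and $|u-z_i|\le\delta/2$ at each node whose patch contains such a contact point.

Put $\psi=I_h(R_hu-u_h-\delta)^+$, and consider a node with basis function $\varphi$ at which $\psi>0$. There $u>u_h+\delta/2$. Hence $u_h<z_2$ at this node, and $u>z_1$ in the interior of its patch. Thus $\chi\le0$ on the patch, and

$$\langle R_hu,\varphi\rangle\le\int k_t\varphi\le\langle u_h,\varphi\rangle .$$

It follows that $\langle R_hu-u_h,\psi\rangle\le0$. The off-diagonal entries of the stiffness matrix are nonpositive, so $\|\psi\|^2\le\langle R_hu-u_h,\psi\rangle$ and $\psi=0$. By symmetry $\varepsilon_\infty\le3\delta/2$, and (2.8) applies.

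For the last assertion, $\Delta u$ is bounded by the proof of (a). Odd reflection across the sides of the rectangle and interior regularity give the $C^{1,\gamma}$ bound. □

If $\mathcal E\le Ch^\alpha$ and the mesh sizes decrease geometrically, then $\sum_hh^{-2\alpha'}\mathcal E^2<\infty$ for $\alpha'<\alpha$. Hence $\|\dot u_h(t)-\dot u(t)\|=o(h^{\alpha'})$ for almost every $t$.

**Optimality of the exponents.** Take $\Omega=(0,2)$, $a=1$, $z_1=-1$, $z_2=1$ and $k_t=4+t$ for $0\le t\le4$. Put $\sigma=(2/k_t)^{1/2}\in[\frac12,\frac1{\sqrt2}]$. The solution is symmetric about $s=1$, and for $0\le s\le1$,

$$u(t)(s)=1-\sigma^{-2}\big((\sigma-s)^+\big)^2,\qquad\dot u(t)(s)=\tfrac12s(\sigma-s)^+ .$$

Integration between $\sigma(t)$ and $\sigma(t')$ gives $\|\dot u(t')-\dot u(t)\|^2\ge c|t'-t|$. So the square in (2.5) cannot be replaced by a smaller power.

Use continuous elements of any fixed degree on a uniform mesh with $1/h$ an integer. The slope of $\dot u(t)$ jumps by $\sigma/2$ at $s=\sigma$. If $\sigma$ lies in the middle third of an element, scaling shows that the squared distance of $\dot u(t)$ from the finite element space is at least $ch$ for small $h$. This happens on a set of parameters whose measure is bounded below. Every approximation with values in this space therefore has

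$$\mathcal E^2\ge ch. \tag{3.3}$$

For linear elements, $R_h=I_h$ in one dimension, and the proof of (c) gives $\varepsilon_\infty\le Ch^2$. So $\mathcal E$ has exact order $h^{1/2}$, and the exponent in (2.8) is optimal.

For quadratic elements, minimize over the finite element functions that belong to $D$. Write $\sigma=(1-\vartheta)s_i+\vartheta s_{i+1}$ with adjacent nodes and $0\le\vartheta\le1$. On $[0,1]$ put

$$\pi(s)=(1-\vartheta)\big((s_i-s)^+\big)^2+\vartheta\big((s_{i+1}-s)^+\big)^2,\qquad v=1-\pi/\pi(0),$$

and extend $v$ symmetrically. Then $v$ is admissible. The difference $\pi-((\sigma-s)^+)^2$ equals $\vartheta(1-\vartheta)h^2$ on $[0,s_i]$ and vanishes on $[s_{i+1},1]$. In between it is $O(h^2)$ with derivative $O(h)$. Since $\chi$ vanishes on $(0,\sigma)$ and $\bar u_h=u_h$, inequality (3.2) gives $\varepsilon_1\le Ch^{3/2}$; compare [6]. By (3.3), the exponent in (2.7) is optimal.

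### 3.2 A parameter estimation problem

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain with $d\le4$. Let $k\in H^{-1}$, $z\in H_0^1$, and $0\le z_1\le z_2$ in $L^2$. As in [10, Section 3.2], consider

$$\min\ \tfrac12\|u-z\|_{H_0^1}^2+\tfrac\beta2\|c\|_{L^2}^2\quad\text{subject to}\quad-\Delta u+cu=k,\quad z_1\le c\le z_2 .$$

The parameter is $t=\beta$. We take $X=L^2\times H_0^1$, $Y=H_0^1$, $Z=L^2$, $b(c,u)=c$ and $e(c,u)=(-\Delta)^{-1}(-\Delta u+cu-k)$.

Suppose that $A$ is coercive on $X$ at a solution for $\beta=\beta_0$; sufficient conditions are given in [10]. Since $c\ge0$, the map $(E,B)$ is surjective. Robinson's theorem [21], as in [10, Theorem 2.2], provides a continuous branch of solutions of the optimality system near $\beta_0$. On a small interval $I$, (H1) and (H2) hold and $A$ is uniformly coercive.

On shape regular meshes with size tending to zero, let $Y_n$ consist of linear elements and $Z_n$ of piecewise constants. Put $X_n=Z_n\times Y_n$, and let $j_n$ be the indicator function of $\{c\in Z_n:\Pi_nz_1\le c\le\Pi_nz_2\}$. Projection onto this set is pointwise truncation, so (H3) holds.

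The first inequality of (H4) follows from coercivity. For the second, let $(\lambda,\eta)\in Y_n\times Z_n$ and $M=\|\Pi_n(E^*\lambda+B^*\eta)\|$. Testing with $(0,\lambda)\in X_n$ and using $c\ge0$ gives $\|\lambda\|\le M$. Testing with $(\eta,0)$ gives

$$\|\eta\|\le M+\|u\lambda\|_{L^2}\le CM .$$

The set $D$ is polyhedric by Lemma 2.2, applied in $L^2$. By Theorem 2.1, the $\beta$-derivatives of the discrete coefficient, state and multipliers converge strongly in $L^s(I)$ for every finite $s$. So do the derivatives of the residual and of $\|c\|_{L^2}^2$, which enter parameter choice rules.

### 3.3 Bilateral constraints in $H^2$

For the estimation of a diffusion coefficient, [10] imposes the bounds in $H^2$. This space is not a lattice, and isolated contact points produce curvature, as is well known in semi-infinite programming [5]. Theorem 2.1 determines the effect on computed derivatives.

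Let $X=Z=H^2(0,1)$, $D=\{0\le v\le1\}$ and $I=[\frac14,\frac34]$. Define

$$w(t)(s)=(s-t)^2,\qquad\langle\eta(t),v\rangle=-v(t).$$

Both curves are $C^1$ in $H^2$, because $H^2(0,1)\subset C^{1,1/2}[0,1]$. Moreover $\eta(t)\in\partial\Psi_D(w(t))$. For $f(x,t)=\frac12\|x-w(t)-\eta(t)\|^2$ and $b(x,t)=x$, hypotheses (H1) and (H2) hold with solution $x=w$, and

$$\kappa(t)=-\partial_s\dot w(t)(s)\big|_{s=t}=2 .$$

In particular $D$ is not polyhedric.

Let $D_n$ consist of the $C^1$ piecewise cubic functions on the uniform mesh of size $1/n$ that satisfy the bounds at the nodes. Hermite interpolants of elements of $D$ belong to $D_n$ and converge in $H^2$. Weak limits of elements of $D_n$ belong to $D$, since weak convergence in $H^2(0,1)$ implies uniform convergence. Thus $\Xi_n=\Xi$ and $j_n=\Psi_{D_n}$ define an admissible approximation by polyhedra. Lemma 2.1 and (2.3) give

$$\sup_I\|x_n-x\|_{H^2}\to0,\qquad\int_I\|\dot x_n-\dot x\|_{H^2}^2\,dt\to1 .$$

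The solutions converge and their derivatives do not. Every other admissible approximation by polyhedra produces the same limit.

## References

[1] A. Alphonse and G. Wachsmuth. Subdifferentials and penalty approximations of the obstacle problem, *SIAM J. Optim.* (2025).

[2] H. Attouch. *Variational Convergence for Functions and Operators*. Boston: Pitman, 1984.

[3] C. Baiocchi. Estimations d'erreur dans $L^\infty$ pour les inéquations à obstacle, in *Mathematical Aspects of Finite Element Methods*, Lecture Notes in Math. 606. Berlin: Springer, 1977.

[4] S. Blomeyer and C. Christof. Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979, 2026.

[5] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. New York: Springer, 2000.

[6] F. Brezzi, W.W. Hager and P.A. Raviart. Error estimates for the finite element solution of variational inequalities, *Numer. Math.* **28** (1977), 431–443.

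[7] C. Christof and G. Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, *Appl. Math. Optim.* **81** (2020); arXiv:1711.02720.

[8] C. Christof and G. Wachsmuth. Semismoothness for solution operators of obstacle-type variational inequalities with applications in optimal control, *SIAM J. Control Optim.* **61** (2023).

[9] C. Christof and G. Wachsmuth. Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems, preprint, 2023.

[10] F. Colonius and K. Kunisch. Sensitivity analysis for optimization problems in Hilbert spaces with bilateral constraints, *J. Math. Systems Estim. Control* **3** (1993).

[11] A.L. Dontchev and W.W. Hager. Lipschitzian stability in nonlinear control and optimization, *SIAM J. Control Optim.* **31** (1993), 569–603.

[12] R.S. Falk. Error estimates for the approximation of a class of variational inequalities, *Math. Comp.* **28** (1974), 963–971.

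[13] R. Griesse and M. Weiser. On the interplay between interior point approximation and parametric sensitivities in optimal control, *J. Math. Anal. Appl.* **337** (2008), 771–793.

[14] A. Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, *J. Math. Soc. Japan* **29** (1977), 615–631.

[15] L. Hertlein, A.-T. Rauls, M. Ulbrich and S. Ulbrich. An inexact bundle method and subgradient computations for optimal control of deterministic and stochastic obstacle problems, in *Non-Smooth and Complementarity-Based Distributed Parameter Systems*. Cham: Birkhäuser, 2022.

[16] K. Ito and K. Kunisch. Sensitivity analysis of solutions to optimization problems in Hilbert spaces with applications to optimal control and estimation, *J. Differential Equations* **99** (1992), 1–40.

[17] K. Ito and K. Kunisch. On the choice of the regularization parameter in nonlinear inverse problems, *SIAM J. Optim.* **2** (1992), 376–404.

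[18] P. Krejčí. *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*. Tokyo: Gakkōtosho, 1996.

[19] F. Mignot. Contrôle dans les inéquations variationelles elliptiques, *J. Functional Analysis* **22** (1976), 130–185.

[20] A.-T. Rauls and G. Wachsmuth. Generalized derivatives for the solution operator of the obstacle problem, *Set-Valued Var. Anal.* **28** (2020), 259–285.

[21] S.M. Robinson. Strongly regular generalized equations, *Math. Oper. Res.* **5** (1980), 43–62.

[22] G. Savaré. On the regularity of the positive part of functions, *Nonlinear Anal.* **27** (1996), 1055–1074.

[23] A.H. Schatz. A weak discrete maximum principle and stability of the finite element method in $L_\infty$ on plane polygonal domains. I, *Math. Comp.* **34** (1980), 77–91.

[24] S. Serfaty and J. Serra. Quantitative stability of the free boundary in the obstacle problem, *Anal. PDE* **11** (2018), 1803–1839.

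[25] A. Visintin. Strong convergence results related to strict convexity, *Comm. Partial Differential Equations* **9** (1984), 439–466.

[26] G. Wachsmuth. A guided tour of polyhedric sets, *J. Convex Anal.* **26** (2019), 153–188.
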